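# An algebraic decomposition method with exact or polylogarithmic termination for multiscenario nonconvex mixed-integer nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogbe and Li proved that joint decomposition solves multiscenario nonconvex mixed-integer nonlinear programs (MINLPs) to $\epsilon$-optimality in finitely many iterations, under a Slater condition and one of three further conditions. We give a decomposition method with stronger guarantees, whose master problem has one scalar variable per scenario. For $s$ polynomial scenarios of fixed size and degree, it finds an exact global optimum in $O(s)$ iterations with no regularity assumption. It solves $O(s^2)$ scenario subproblems, and we show that this order is optimal for deterministic methods. For analytic scenarios, the iteration count is $s$ times a power of $\log(s/\epsilon)$. For arbitrary compact data, the Slater condition alone gives finite termination with a feasible $\epsilon$-optimal solution. We also show that polynomial problems with fixed block size and degree can be solved in time polynomial in the input length and $\log(1/\epsilon)$.

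## 1 Introduction

Design under uncertainty leads to optimization models in which a few decisions are shared by many scenarios. Discrete choices and nonlinear process equations make these models nonconvex. Following Ogbe and Li [1], we write them as

$$
\begin{aligned}
obj_P=\min\ &\sum_{\omega=1}^s c_\omega^Tx_\omega\\
\text{s.t. }& x_0=H_\omega x_\omega,\quad (x_\omega,y_\omega)\in F_\omega,\qquad \omega=1,\dots,s,\\
&x_0\in X_0\subset\mathbb R^{n_0},
\end{aligned}\tag{P}
$$

where $F_\omega=\{(x,y)\in X_\omega\times Y_\omega: A_\omega x+B_\omega y\le0\}$. The sets $X_\omega$ are convex, while $X_0$ and $Y_\omega$ need not be. The equations $x_0=H_\omega x_\omega$ are the nonanticipativity constraints (NACs).

The classical tools for (P) are generalized Benders decomposition [2] and Lagrangian decomposition with branching on $x_0$ [3, 4]. Joint decomposition (JD) combines the two and avoids explicit branching. Its convergence result [1, Theorems 1 and 2] assumes compactness, an initial feasible point, and a Slater condition once $x_0$ and all $y_\omega$ are fixed. It gives finite termination with an $\epsilon$-optimal solution if

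- (a) every $X_\omega$ is polyhedral, or
- (b) $X_0\times Y_1\times\dots\times Y_s$ is finite, or
- (c) only finitely many Benders primal problems are infeasible.

No iteration bound is given, and the master problem contains the nonconvex variables of all scenarios.

Later methods avoid such a master problem. Some branch on $x_0$ [5, 6], and their convergence order is analyzed in [7]. Others use reverse norm cuts [8], scaled cuts [9], ReLU cuts [10], polynomial underestimators [11], or nonlinear regularizers in place of multipliers [12]. The closest general iteration bound known to us is due to Zhang and Sun [13]. For two stages it is of order $\epsilon^{-n_0}$, under an exact penalization assumption.

The goal of this paper is to remove the additional conditions and the polynomial dependence on $1/\epsilon$. Our method, called *algebraic decomposition* (AD), accesses each $F_\omega$ only through subproblems for that one scenario. Theorems 1 and 2 give the following guarantees.

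| Scenario data | Assumption besides compactness | Output | Iterations |
|---|---|---|---|
| polynomial | none | exact optimum | $O(s)$ |
| analytic | none | objective and NACs within $\epsilon$ | $O\big(s\log^{(n_0+2)^2}(4s/\epsilon)\big)$ |
| arbitrary | none | objective and NACs within $\epsilon$ | finite |
| arbitrary | Slater | feasible and $\epsilon$-optimal | finite; polylogarithmic if all data are analytic |

When polynomial data are given explicitly, the scenario variables can also be eliminated symbolically [14]. This leaves a sum of $s$ algebraic functions, whose algebraic degree can be exponential in $s$. Vigneron [15] approximates the optimum of such sums in time polynomial in $s$ and $1/\epsilon$. Del Pia [16] gives an exact polynomial-time algorithm for quadratic objectives and linear constraints. Our Theorem 3 allows constraints of any fixed degree and reaches additive error $\epsilon$ in time polynomial in $\log(1/\epsilon)$.

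Several ingredients come from other fields. Enclosing a graph in a sublevel set of the Christoffel–Darboux polynomial is an idea of Marx et al. [17]. Refining a model by counterexamples is standard in query learning [18], and the determinant argument in Proposition 3 is familiar from linear bandits [19]. Polynomials that nearly vanish on an analytic set underlie the Bombieri–Pila method [20], and versions for subanalytic families appear in [21, 22].

Section 2 reformulates (P). Section 3 develops AD and proves the main theorem. Section 4 treats exact feasibility and running time, Section 5 derives lower bounds from two case studies, and Section 6 concludes.

## 2 Problem reformulation and classes of scenarios

### 2.1 The projected problem

**Assumption 1.** The sets $X_0$, $X_\omega$ and $Y_\omega$ are nonempty and compact.

We suppose that every $F_\omega$ is nonempty, since otherwise (P) is infeasible. Put
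$$d=n_0+1,\qquad m=n_0+2,\qquad e_\omega(x)=(H_\omega x,\ c_\omega^Tx)\in\mathbb R^d .$$
After translation and a common scaling, we may suppose that $X_0\subset[0,\frac12]^{n_0}$ and
$$E_\omega:=\{e_\omega(x):(x,y)\in F_\omega\}\subset[0,\tfrac12]^d .$$
All tolerances refer to this scaling. Problem (P) is equivalent to minimizing $\sum_\omega\eta_\omega$ subject to $x_0\in X_0$ and $(x_0,\eta_\omega)\in E_\omega$ for all $\omega$. Write
$$V_\omega(u)=\min\{\eta:(u,\eta)\in E_\omega\},\qquad V=\sum_\omega V_\omega,$$
with $\min\emptyset=+\infty$.

An *$\epsilon$-solution* consists of $x_0\in X_0$ and points $(x_\omega,y_\omega)\in F_\omega$ such that
$$\sum_\omega\|x_0-H_\omega x_\omega\|_\infty\le\epsilon,\qquad \sum_\omega c_\omega^Tx_\omega\le obj_P+\epsilon .$$
It is *$\epsilon$-optimal* if the NACs hold exactly. A $0$-solution is a global optimum.

The function $V_\omega$ may be infinite or discontinuous, so we work with the $1$-Lipschitz function
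$$D_\omega(z)=\min_{e\in E_\omega}\|z-e\|_\infty .$$
Let $\mathcal B=(-1,1)^m$, with points written $w=(z,t)$. The epigraph and graph of $D_\omega$ in $\mathcal B$ are
$$G_\omega=\{(z,t)\in\mathcal B:t\ge D_\omega(z)\},\qquad \Gamma_\omega=\{(z,t)\in\mathcal B:t=D_\omega(z)\}.$$

### 2.2 Polynomial and analytic scenarios

Scenario $\omega$ is *polynomial* if $F_\omega$ is semialgebraic. Its *format* consists of the number of variables and the number and degrees of the polynomials describing $F_\omega$. Bounded integer variables are described by polynomial equations.

For a polynomial scenario, $\Gamma_\omega$ is semialgebraic with empty interior, so some nonzero polynomial vanishes on it. Let $k_\omega$ be the least degree of such a polynomial. By quantifier elimination [23, Chapter 14], $k_\omega$ is bounded in terms of the format alone. AD does not need to know $k_\omega$.

The scenarios are *analytic* if there is a globally subanalytic set $\mathcal E\subset\mathbb R^l\times\mathbb R^d$ such that each $E_\omega$ is a fiber $\mathcal E_{\xi_\omega}$. Globally subanalytic sets are those definable by first-order formulas from polynomials and from analytic functions restricted to compact boxes [24]. This covers models on compact domains built from arithmetic, $\exp$, $\log$, $\sin$, absolute values and positive rational powers, provided denominators and arguments of logarithms stay away from zero. The vector $\xi_\omega$ is the realization of the uncertain parameters. AD does not need to know $\mathcal E$.

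## 3 The algebraic decomposition method

### 3.1 Combining interpolation and cut generation

AD stores a finite set $S_\omega\subset\Gamma_\omega$ and encloses it in a thin set $T$. Every connected component of $\mathcal B\setminus T$ that misses $G_\omega$ is cut off. If the master problem still proposes a point far from $E_\omega$, then $\Gamma_\omega$ crosses a remaining component. This yields a point of $\Gamma_\omega$ outside $T$, and linear algebra limits how often that can happen.

Fix $\epsilon\in[0,1]$ and put $\sigma=\epsilon/(4s)\le\frac14$. For $k\ge1$, let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ on $\mathbb R^m$. Its dimension is $N_k=\binom{k+m}{m}$. Let $\phi_k(w)$ be the vector of its monomials, and let $\|p\|$ be the Euclidean norm of the coefficient vector of $p$. Let $S\subset\mathcal B$ be finite.

If $\sigma=0$, define
$$T_k(S)=\{w\in\mathcal B:\ p(w)=0\text{ for all }p\in\mathcal P_k\text{ vanishing on }S\}.$$

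If $\sigma>0$, put $\tau_k=(\sigma/10)^{2mk}$ and $M=\tau_kI+\sum_{v\in S}\phi_k(v)\phi_k(v)^T$, and define
$$
\begin{aligned}
T_k(S)&=\{w\in\mathcal B:\phi_k(w)^TM^{-1}\phi_k(w)\le1\}\\
&=\Big\{w\in\mathcal B:\ p(w)^2\le\tau_k\|p\|^2+\sum_{v\in S}p(v)^2\ \text{ for all }p\in\mathcal P_k\Big\}.
\end{aligned}\tag{1}
$$
The two descriptions agree by the Cauchy–Schwarz inequality. For both $\sigma=0$ and $\sigma>0$,
$$T_K(S)\subset T_k(S)\qquad\text{whenever }K\ge k.\tag{2}$$

For $\sigma>0$, call a set *thin* if it contains no translate of $[-\sigma,\sigma]^m$. For $\sigma=0$, call it thin if it has empty interior.

The set $\mathcal B\setminus T_k(S)$ is defined in $\mathcal B$ by one strict polynomial inequality of degree at most $2k$. (For $\sigma=0$, sum the squares of a basis of the vanishing polynomials.) It therefore has $O(k^m)$ connected components. Each is open, semialgebraic and semialgebraically path connected [23].

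### 3.2 The subproblems

Suppose that $T=T_k(S_\omega)$ is thin. For each component $W$ of $\mathcal B\setminus T$, AD solves the feasibility problem
$$\text{find }(x,y)\in F_\omega\text{ and }(z,t)\in W\ \text{ with }\ \|z-e_\omega(x)\|_\infty\le t.\tag{FP$_\omega$}$$
It is solvable exactly when $W$ meets $G_\omega$. In that case $W$ is *retained*, together with the point $w_W\in W\cap G_\omega$ that was found. Let $U_\omega$ be the union of the retained components, and put
$$Q_\sigma(z)=(z,2\sigma)+[-\sigma,\sigma]^m,\qquad 
\hat E_\omega=\{z\in[0,\tfrac12]^d:\ Q_\sigma(z)\cap\operatorname{cl}U_\omega\ne\emptyset\}.$$
The set $\hat E_\omega$ is compact and semialgebraic. The relaxed master problem is
$$\min\Big\{\sum_\omega\eta_\omega:\ x_0\in X_0,\ (x_0,\eta_\omega)\in\hat E_\omega\text{ for all }\omega\Big\}.\tag{RMP}$$

**Proposition 1.** *We have $E_\omega\subset\hat E_\omega$. Hence (RMP) is a relaxation of (P).*

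*Proof.* Let $z\in E_\omega$ and $0<\rho\le\frac14$. The cube $Q_\rho(z)$ lies in $\mathcal B$. Each of its points $(z',t')$ satisfies $t'\ge\rho\ge\|z'-z\|_\infty\ge D_\omega(z')$, so the cube lies in $G_\omega$. Any point of the cube outside $T$ therefore belongs to $U_\omega$.

If $\sigma>0$, thinness provides such a point for $\rho=\sigma$. If $\sigma=0$, it provides one for every $\rho$, and hence $(z,0)\in\operatorname{cl}U_\omega$. ∎

Given a solution of (RMP), put $z_\omega=(x_0,\eta_\omega)$ and solve the projection problem
$$D_\omega(z_\omega)=\min\{\|z_\omega-e_\omega(x)\|_\infty:(x,y)\in F_\omega\}.\tag{PP$_\omega$}$$

**Proposition 2.** *If $z_\omega\in\hat E_\omega$ and $D_\omega(z_\omega)>4\sigma$, one further scenario subproblem yields a point of $\Gamma_\omega\setminus T$.*

*Proof.* Choose $0<\rho<(D_\omega(z_\omega)-4\sigma)/2$. By the definition of $\hat E_\omega$, some retained component $W$ contains a point $(z',t')$ within $\ell_\infty$-distance $\rho$ of $Q_\sigma(z_\omega)$. This point is outside $G_\omega$, because
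$$D_\omega(z')\ge D_\omega(z_\omega)-\sigma-\rho>3\sigma+\rho\ge t'.$$
Let $(z(\theta),t(\theta))$, $0\le\theta\le1$, be a semialgebraic path in $W$ from $(z',t')$ to $w_W$. Solve the crossing problem
$$\min\{\theta\in[0,1]:\ (x,y)\in F_\omega,\ \|z(\theta)-e_\omega(x)\|_\infty\le t(\theta)\}.\tag{CP$_\omega$}$$
The continuous function $t(\theta)-D_\omega(z(\theta))$ is negative at $0$ and nonnegative at $1$. Problem (CP$_\omega$) finds its first zero. The corresponding point lies in $\Gamma_\omega\cap W$, and $W$ is disjoint from $T$. ∎

**Remark 1.** We assume that the subproblems are solved exactly. The remaining operations are testing thinness, finding components and paths, and describing $\hat E_\omega$. They are effective operations of real algebraic geometry [23], and they involve neither $x_\omega$ nor $y_\omega$.

### 3.3 The basic algebraic decomposition algorithm

**Table 1.** The basic AD algorithm

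> **Initialization**
>
> (I) Choose $\epsilon\in[0,1]$, with $\epsilon=0$ only for polynomial scenarios. Set every $S_\omega=\emptyset$ and mark all scenarios.
>
> **Cut generation**
>
> (1.a) For each marked $\omega$, find the least $k\ge1$ for which $T_k(S_\omega)$ is thin.
>
> (1.b) For each marked $\omega$, solve (FP$_\omega$) for all components and form $\hat E_\omega$.
>
> **Master iteration**
>
> (2.a) Solve (RMP). If it is infeasible, report that (P) is infeasible and stop. Otherwise let $LBD$ be its value.
>
> (2.b) Solve (PP$_\omega$) for all $\omega$. Mark exactly those scenarios with $D_\omega(z_\omega)>4\sigma$. If there are none, return $x_0$, $LBD$ and the solutions of (PP$_\omega$).
>
> (2.c) For each marked $\omega$, append the point from Proposition 2 to $S_\omega$. Go to (1.a).

Call a sequence $w_1,\dots,w_J$ in $\Gamma_\omega$ *$k$-independent* if $w_j\notin T_k(\{w_1,\dots,w_{j-1}\})$ for every $j$. Call a degree $K$ *sufficient* for $\omega$ if $T_K(S)$ is thin for every $K$-independent sequence $S$, including the empty one.

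**Proposition 3.** *If $K$ is sufficient for $\omega$, then step (1.a) always finds a degree $k\le K$, and $S_\omega$ is always $K$-independent. If $\sigma>0$, every $k$-independent sequence has length at most*
$$J_k:=2N_k\log_2(2N_k/\tau_k)=O\big(k^{m+1}\log(1/\sigma)\big).$$

*Proof.* Suppose that $S_\omega$ is $K$-independent, as it is initially. Then $T_K(S_\omega)$ is thin, so the chosen degree satisfies $k\le K$. The next point lies outside $T_k(S_\omega)$, and hence outside $T_K(S_\omega)$ by (2). The first assertion follows by induction.

For the second, write $N=N_k$ and $\tau=\tau_k$. Let $M_j$ be the matrix $M$ formed from the first $j$ points. Then
$$\det M_j=\big(1+\phi_k(w_j)^TM_{j-1}^{-1}\phi_k(w_j)\big)\det M_{j-1}>2\det M_{j-1}.$$
All monomials are bounded by $1$ on $\mathcal B$, so $\operatorname{tr}M_J\le N(\tau+J)$. The arithmetic–geometric mean inequality gives $2^J\tau^N\le(\tau+J)^N$. With $a=J/N$, we obtain
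$$2^a\le1+aN/\tau\le(1+a)N/\tau\le2^{1+a/2}N/\tau .$$
Thus $a\le2\log_2(2N/\tau)$. ∎

It remains to find sufficient degrees.

**Proposition 4.** *If $\sigma>0$, every scenario has a sufficient degree.*

*Proof.* By the Weierstrass theorem, there is a polynomial $q$ with $|q-D_\omega|\le\sigma/2$ on $[-1,1]^d$. Let $L$ be the sum of the absolute values of the coefficients of $t-q(z)$. Choose an integer $h\ge\max(1,\deg q)$ with $(\sigma/10)^{mh}L\le\sigma/2$.

For $j\ge1$, put $K=hj$ and $p=(t-q(z))^j\in\mathcal P_K$. Then $\|p\|\le L^j$, so $\tau_K\|p\|^2\le(\sigma/2)^{2j}$. Also $p^2\le(\sigma/2)^{2j}$ on $\Gamma_\omega$. If $S$ is $K$-independent, (1) gives
$$|t-q(z)|^{2j}\le(1+J_K)(\sigma/2)^{2j}\quad\text{on }T_K(S).$$
Since $J_K$ grows polynomially in $j$, we can choose $j$ with $1+J_K<4^j$. Then $|t-q(z)|<\sigma$ on $T_K(S)$. This set contains no closed segment of length $2\sigma$ in the $t$ direction, so it is thin. ∎

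**Proposition 5.** *Let $\sigma>0$. Suppose that some $p\in\mathcal P_K$ satisfies $\|p\|=1$ and $J_K\sup_{\Gamma_\omega}p^2\le\tau_K$. Then $K$ is sufficient for $\omega$.*

*Proof.* Let $S$ be $K$-independent. By (1), $p^2\le2\tau_K$ on $T_K(S)$. Suppose that this set contains a translate of $[-\sigma,\sigma]^m$.

By Bernstein's inequality, a univariate polynomial of degree at most $K$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|\zeta|+1)^K$ at $\zeta\in\mathbb C$. Rescale the cube to $[-1,1]^m$ and apply this in each variable, with $|\zeta|\le2/\sigma$. On the complex unit polydisc in the original coordinates, we get
$$|p|^2\le(5/\sigma)^{2mK}\,2\tau_K=2\cdot4^{-mK}<1 .$$
By Parseval's identity, this contradicts $\|p\|=1$. ∎

**Proposition 6.** *For analytic scenarios there are $c>0$ and $k_0$, depending only on $\mathcal E$, with the following property. For every $\omega$ and $k\ge k_0$, some $p\in\mathcal P_k$ satisfies*
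$$\|p\|=1,\qquad \sup_{\Gamma_\omega}|p|\le\exp(-c\,k^{1+1/d}).$$

The proof is in Appendix A. We can now establish the main result.

**Theorem 1.** *Let Assumption 1 hold. In each case below, AD either correctly reports that (P) is infeasible, or returns an $\epsilon$-solution with*
$$\sum_\omega c_\omega^Tx_\omega-\epsilon\le LBD\le obj_P .$$

*(i) If $\epsilon>0$, the number of iterations is finite.*

*(ii) If the scenarios are polynomial and $\epsilon=0$, the number of iterations is at most*
$$\sum_{\omega=1}^s\binom{k_\omega+n_0+2}{n_0+2}.$$
*For a fixed format, AD thus solves (P) exactly with $O(s)$ master problems and $O(s^2)$ scenario subproblems, whatever the coefficients and $X_0$.*

*(iii) If the scenarios are analytic and $\epsilon>0$, the number of iterations is at most*
$$C\,s\,\big(\log(4s/\epsilon)\big)^{(n_0+2)^2},$$
*where $C$ depends only on $\mathcal E$.*

*Proof.* By Proposition 1, a report of infeasibility is correct, and $LBD\le obj_P$. If AD stops in (2.b), then $\|x_0-H_\omega x_\omega\|_\infty\le4\sigma$ and $c_\omega^Tx_\omega\le\eta_\omega+4\sigma$ for all $\omega$. Summing and using $4s\sigma=\epsilon$ proves the claims about the output.

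Every iteration except the last enlarges some $S_\omega$. It therefore suffices to bound the sizes of these sets.

(i) Apply Propositions 3 and 4.

(ii) Let $p^*\ne0$ have degree $K=k_\omega$ and vanish on $\Gamma_\omega$. For $S\subset\Gamma_\omega$, the set $T_K(S)$ lies in the zero set of $p^*$. Hence $K$ is sufficient.

By Proposition 3, each point appended to $S_\omega$ lowers the dimension of $\{p\in\mathcal P_K:p|_{S_\omega}=0\}$. This space always contains $p^*$, so $|S_\omega|\le N_{k_\omega}-1$. The iteration bound follows. Each iteration solves $s$ projection problems, and each appended point causes $O(k_\omega^m)$ further subproblems. This gives the bound $O(s^2)$.

(iii) Put $\Lambda=\log(1/\sigma)=\log(4s/\epsilon)>1$. We have $\log(J_K/\tau_K)=O(K\Lambda)$. By Proposition 6, the hypothesis of Proposition 5 holds once $K\ge k_0$ and
$$2cK^{1+1/d}\ge\log(J_K/\tau_K).$$
This is true for some $K=O(\Lambda^d)$. Proposition 3 then gives
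$$|S_\omega|\le J_K=O\big(\Lambda^{d(d+2)+1}\big)=O\big(\Lambda^{(n_0+2)^2}\big).\qquad∎$$

In case (iii), the degrees $k$ are $O(\Lambda^{n_0+1})$. The total number of scenario subproblems is therefore at most $s^2$ times a power of $\Lambda$, up to a constant.

## 4 Enhancements to algebraic decomposition

Two issues remain. For nonpolynomial data, the point returned by AD can violate the NACs slightly. In addition, an iteration bound does not by itself bound the running time.

### 4.1 Exact feasibility

**Assumption 2.** The restriction of $V$ to $X_0$ is continuous at the linking part $x_0^*$ of every optimal solution of (P).

This holds if $X_0$ is finite, or if all $V_\omega$ are finite and continuous. It also follows from the Slater assumption of [1], which we read in its standard form. That is, whenever (P) is feasible for fixed $(x_0,y_1,\dots,y_s)$, there are points $\hat x_\omega$ with
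$$\hat x_\omega\in\operatorname{ri}X_\omega,\qquad H_\omega\hat x_\omega=x_0,\qquad A_\omega\hat x_\omega+B_\omega y_\omega<0.\tag{3}$$
When using (3), we first intersect $X_0$ with the affine spaces $H_\omega(\operatorname{aff}X_\omega)$. This does not change the feasible set.

**Proposition 7.** *The Slater assumption implies Assumption 2.*

*Proof.* Take an optimal solution $(x_0^*,x_\omega^*,y_\omega^*)$ and corresponding points $\hat x_\omega$. For $0<\theta\le1$, the point $x_\omega^\theta=(1-\theta)x_\omega^*+\theta\hat x_\omega$ also satisfies (3).

For $u\in X_0$, there is a vector $\Delta_\omega$ parallel to $\operatorname{aff}X_\omega$ with $H_\omega\Delta_\omega=u-x_0^*$ and $\|\Delta_\omega\|=O(\|u-x_0^*\|)$. If $u$ is close enough to $x_0^*$, then $(x_\omega^\theta+\Delta_\omega,y_\omega^*)\in F_\omega$. Hence
$$\limsup_{u\to x_0^*,\ u\in X_0}V(u)\le\sum_\omega c_\omega^Tx_\omega^\theta .$$
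The right side tends to $obj_P$ as $\theta\to0$. Since $V\ge obj_P$ on $X_0$, continuity follows. ∎

The *enhanced algorithm* runs AD with tolerances $\epsilon_j=2^{-2^j}$ for $j=0,1,\dots$, and stops if a run reports infeasibility. After each other run, it fixes the returned $x_0$ and solves the $s$ problems defining $V_\omega(x_0)$. It returns their solutions if $V(x_0)\le LBD+\epsilon$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le1$. After finitely many iterations, the enhanced algorithm returns an $\epsilon$-optimal solution or proves infeasibility. If the scenarios are analytic and $X_0$ is globally subanalytic, it takes $O\big(\log^{(n_0+2)^2}(2/\epsilon)\big)$ iterations, with a constant depending on the instance.*

*Proof.* If (P) is infeasible, compactness shows that there is no $\delta$-solution for small $\delta$. Some run therefore reports infeasibility.

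Otherwise, let $\gamma(\delta)$ be the supremum of $\max\{0,V(x_0)-\sum_\omega c_\omega^Tx_\omega\}$ over all $\delta$-solutions. Every sequence of $\delta$-solutions with $\delta\to0$ has a subsequence converging to an optimal solution. Along this subsequence, $\sum_\omega c_\omega^Tx_\omega$ tends to $obj_P$, and so does $V(x_0)$ by Assumption 2. Thus $\gamma(\delta)\to0$. After run $j$, Theorem 1 gives
$$V(x_0)-LBD\le\gamma(\epsilon_j)+\epsilon_j .$$
The stopping test is therefore eventually met. The result is $\epsilon$-optimal because $LBD\le obj_P$.

In the analytic case, $\gamma$ is finite and globally subanalytic near $0$. Its Puiseux expansion [24] gives $\gamma(\delta)\le C\delta^\alpha$ for small $\delta$ and some $\alpha>0$. The last run then has $2^j=O(\log(2/\epsilon))$. Summing the bounds of Theorem 1(iii) over $j$ completes the proof. ∎

**Remark 2.** Theorem 2 and Proposition 7 give the conclusion of [1] without conditions (a)–(c) and without an initial feasible point. If the Slater assumption is read as allowing nonstrict linear inequalities, then [1] also covers some problems that violate Assumption 2. Theorem 1(ii) solves these exactly when they are polynomial. For the others we guarantee only an $\epsilon$-solution.

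### 4.2 Polynomial running time for fixed block size

Problem (RMP) has the same structure as (P), with blocks of dimension $n_0+1$. We now show that problems with this structure are tractable when they are given explicitly with bounded degree. The key is a short list of formulas that covers all roots of a parametric polynomial.

**Proposition 8.** *Fix $n_0$ and $\ell$. Let $g\in\mathbb Z[u_1,\dots,u_{n_0},t]$ have degree at most $\ell$, and let $\lambda\ge2$ be an integer. In time polynomial in $\lambda$ and the length of $g$, one can compute a list of rational functions of $u$ with the following property. Whenever $g(u,\cdot)\not\equiv0$ has a root $t^*\in[0,1]$, some $r$ in the list is defined at $u$ and satisfies $|r(u)-t^*|\le2^{-\lambda}$.*

The proof is in Appendix B.

**Theorem 3.** *Fix $n_0$, the number of variables per scenario, and a degree bound. Let Assumption 1 hold. Suppose that $X_0$ and the $F_\omega$ are given as Boolean combinations of polynomial inequalities with rational coefficients and at most that degree. Then, in time polynomial in the input length and $\log(1/\epsilon)$, one can prove (P) infeasible or compute an $\epsilon$-optimal solution with real algebraic coordinates.*

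*Proof.* We use the following facts for a fixed number of variables [23, Chapters 11, 13 and 14]. Quantifier elimination, enumeration of realizable sign conditions, and computation of algebraic sample points take time polynomial in the number, degrees and bit lengths of the input polynomials. The degrees produced by elimination are bounded in terms of the input degrees alone.

Compute a quantifier-free description of the graph of each $V_\omega$. If $V_\omega(u)$ is finite, it is a root of some $g(u,\cdot)\not\equiv0$ in that description. Otherwise all signs would be locally constant in $t$, and the graph would contain a vertical segment.

Apply Proposition 8 to these polynomials with $2^{-\lambda}\le\epsilon/(4s)$. For each resulting $r$, compute a quantifier-free description of
$$Z_{\omega,r}=\{u:\ V_\omega(u)<\infty,\ r(u)\text{ is defined},\ |r(u)-V_\omega(u)|\le2^{-\lambda}\}.$$
For each $\omega$, these sets cover the domain of $V_\omega$.

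As in [15, 16], we now pass to a common arrangement. The polynomials describing $X_0$ and all $Z_{\omega,r}$ have polynomially many realizable sign conditions. Keep those whose realization lies in $X_0$ and, for every $\omega$, in some $Z_{\omega,r_\omega}$. The kept realizations partition the set of feasible $x_0$. If there are none, (P) is infeasible.

On each kept realization, $R=\sum_\omega r_\omega$ is within $\epsilon/4$ of $V$. It is a rational function of $n_0$ variables with polynomial degree and bit length. Bisection on the objective value finds a realization, and an algebraic point $x_0$ in it, at which $R$ is within $\epsilon/2$ of the least of all the infima. Hence $V(x_0)\le obj_P+\epsilon$.

Finally, solve each scenario exactly at $x_0$. This is again a problem in fixed dimension, with one extra variable for the algebraic number that represents $x_0$. ∎

Theorem 3 uses the explicit formulas for the sets, and it is not a bit-complexity bound for Table 1. Unlike [16], it requires the possible values of integer variables to be listed.

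## 5 Case studies

The first case study separates AD from JD. The second shows that the number of subproblems in Theorem 1(ii) has the best possible order.

### 5.1 Case Study A: dependence on the tolerance

Let $s=2$ and $X_0=[0,\frac12]^{n_0}$, with
$$V_1(u)=\|u\|_2^2/n_0,\qquad V_2(u)=\tfrac14-V_1(u).$$
Model scenario 1 by the convex set $X_1=\{(u,\eta):u\in X_0,\ V_1(u)\le\eta\le\frac12\}$, with no $y_1$. Model scenario 2 by $x_2=y_2$, with $Y_2$ the graph of $V_2$. Then $obj_P=\frac14$.

A *concave cut* is a concave minorant of $V_1$ on a convex subset of $X_0$, extended by $-\infty$ elsewhere. Affine cuts, reverse norm cuts, and affine bounds on branch-and-bound nodes are all of this kind.

**Proposition 9.** *If concave cuts $f_1,\dots,f_J$ satisfy $\max_jf_j+V_2\ge\frac14-\epsilon$ on $X_0$, then $J\ge(16n_0\epsilon)^{-n_0/2}$.*

*Proof.* The sets $\{V_1-f_j\le\epsilon\}$ cover $X_0$. If $u$ and $u'$ lie in the same set, then
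$$0\le(V_1-f_j)\Big(\frac{u+u'}2\Big)\le\epsilon-\frac{\|u-u'\|_2^2}{4n_0}.$$
Each set therefore lies in a cube of side $2\sqrt{n_0\epsilon}$. Comparing volumes gives the bound. ∎

The basic JD algorithm generates at most three affine cuts for scenario 1 per iteration. Its lower bound is at most $\min_{X_0}(\max_jf_j+V_2)$. It therefore needs $\Omega(\epsilon^{-n_0/2})$ iterations on this problem. AD solves the problem exactly, in a number of iterations bounded in terms of $n_0$.

### 5.2 Case Study B: dependence on the number of scenarios

A *scenario query* specifies $\omega$ and a function $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that attains its minimum on every nonempty compact set. The answer is a minimizer of $\varphi(e_\omega(x))$ over $F_\omega$. Problems (FP$_\omega$), (PP$_\omega$) and (CP$_\omega$) are such queries, and so are Lagrangian subproblems.

Let $s=2r$ and $n_0=1$. Put $I_i=\big(\frac{i-1}s,\frac is\big)$ for $i=1,\dots,r$. Let $X_0$ consist of $\frac12$ and the midpoints of these intervals. In each scenario, take $H_\omega=c_\omega=1$, $X_\omega=[0,\frac12]$ and $x_\omega=y_\omega$. Let $Y_\omega$ be $[0,\frac12]$ with at most one $I_i$ removed, called its *hole*. These scenarios have a fixed format.

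**Proposition 10.** *Let $0\le\epsilon<1/(2s)$. A deterministic method that accesses the scenarios only by queries, and finds an $\epsilon$-solution of every such instance, needs at least $s^2/4$ queries in the worst case.*

*Proof.* In an $\epsilon$-solution, $x_0$ lies in no hole. It also exceeds the least such point of $X_0$ by at most $2\epsilon/s<1/(2s)$. It must therefore equal that point.

An adversary assigns holes as the method runs, each interval to at most one scenario. Scenarios that have a hole answer truthfully. Let $\Omega_i$ record the scenarios that have returned a point of $I_i$ while they had no hole.

For a query to a scenario $\omega$ without a hole, take a minimizer $x$ over all of $[0,\frac12]$. Suppose that $x$ lies in an unassigned $I_i$, that $\omega\notin\Omega_i$, and that $|\Omega_i|=r-1$. Then give $\omega$ the hole $I_i$ and answer truthfully. In every other case, return $x$. All earlier answers remain valid. Assigning $I_i$ takes at least $r$ queries with $x\in I_i$, and these queries are distinct for different $i$.

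Suppose that the method stops while some interval is unassigned, and let $I_i$ be the first. At most $2r-2$ scenarios have a hole or belong to $\Omega_i$. The answers are thus consistent both with adding no further hole and with giving the hole $I_i$ to another scenario. The first instance requires the midpoint of $I_i$ as output, and the second forbids it. Hence all $r$ intervals must be assigned, which takes at least $r^2$ queries. ∎

## 6 Concluding remarks

Polynomial multiscenario MINLPs can be solved exactly by decomposition with no constraint qualification. For fixed format, the deterministic query complexity is $\Theta(s^2)$. For analytic data, the number of iterations grows only polylogarithmically with $1/\epsilon$.

The results are theoretical, and no numerical performance is claimed. The degrees $k_\omega$ can be very large, and the subproblems of AD have more complicated constraints than those of JD. We do not know whether the exponent $(n_0+2)^2$ is optimal. A version of AD for inexact subproblem solvers is also left open.

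## Appendix A: Proof of Proposition 6

We use the Lion–Rolin preparation theorem [25] in the cell form of Cluckers and Miller [26, Section 3].

> Let $f_1,\dots,f_m$ be globally subanalytic functions of $v$ on a globally subanalytic set. The set has a finite partition into cells with the following property. On each cell there are nowhere zero functions $\tilde v_i=v_i-\theta_i(v_1,\dots,v_{i-1})$, indexed by a subset of the coordinates, such that every $f_j$ is zero or has the form
> $$|\tilde v|^{\alpha}\,U\big(|\tilde v|^{\beta_1},\dots,|\tilde v|^{\beta_N}\big).$$
> The exponent vectors are rational, and the monomials $|\tilde v|^{\beta_i}$ are bounded on the cell. The function $U$ is analytic and nonzero near the closure of their joint image.

Below, $C$, $C_1$ and $c'$ denote positive constants depending only on $\mathcal E$.

**Step 1: a finite description of the graphs.** Consider the parameters $\xi$ with $\emptyset\ne\mathcal E_\xi\subset[0,\frac12]^d$. Let $D_\xi(z)$ be the $\ell_\infty$-distance from $z$ to $\mathcal E_\xi$. It is globally subanalytic in $(\xi,z)$. Apply the theorem to the functions $z_1,\dots,z_d,D_\xi(z)$ on the set
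$$\{v=(\xi,z):(z,D_\xi(z))\in\mathcal B\},$$
with the coordinates of $\xi$ placed first.

These functions are bounded, and each $|U|$ is bounded away from zero. The leading monomials $|\tilde v|^\alpha$ are therefore bounded too. On each cell we can thus write
$$(z,D_\xi(z))=\Phi(\psi(v)).$$
Here $\psi$ is a vector of bounded monomials in $|\tilde v|$ with rational exponents, and $\Phi$ is analytic near the compact closure $L$ of the image of $\psi$.

Each point of $L$ is the center of a closed complex polydisc on which the components of $\Phi$ are holomorphic and bounded by $2$. Finitely many of the concentric polydiscs of half the radius cover $L$. Split the cell into pieces according to which of these contains $\psi(v)$. There are finitely many pieces in total, and they do not depend on $k$.

**Step 2: Taylor approximation.** Let $p\in\mathcal P_k$ and $\nu\ge1$. For a given piece, let $\Pi_\nu p$ be the Taylor polynomial of degree $\nu$ of $p\circ\Phi$ at the center of its polydisc. On that polydisc, $|p\circ\Phi|\le\sqrt{N_k}\,2^k\|p\|$. Cauchy's estimates give, on the piece,
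$$
\big|p(z,D_\xi(z))-(\Pi_\nu p)(\psi(v))\big|
\le\sqrt{N_k}\,2^k\|p\|\sum_{|\mu|>\nu}2^{-|\mu|}
\le C\sqrt{N_k}\,2^{k-\nu/2}\|p\|,\tag{4}
$$
where $\mu$ runs over multi-indices.

**Step 3: counting dimensions.** The function $(\Pi_\nu p)\circ\psi$ is a linear combination of monomials in $|\tilde v|$. Their exponents have a fixed common denominator and size $O(\nu)$.

Now fix $\xi=\xi_\omega$. The functions $\tilde v_i$ that belong to coordinates of $\xi$ become constants, so at most $d$ of the $\tilde v_i$ vary. On this fiber of the piece, $(\Pi_\nu p)\circ\psi$ therefore lies in a space of dimension $O(\nu^d)$ that does not depend on $p$. It also depends linearly on $p$. Requiring it to vanish on the fibers of all pieces thus imposes at most $C_1\nu^d$ linear conditions on $p$.

Since $N_k\ge k^{d+1}/(d+1)!$, we have $C_1\nu^d<N_k$ for $\nu=\lfloor c'k^{1+1/d}\rfloor$ with $c'$ small enough. Some $p$ with $\|p\|=1$ then satisfies all the conditions. By (4),
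$$|p|\le C\sqrt{N_k}\,2^{k-\nu/2}\quad\text{on }\Gamma_\omega .$$
For a suitable $c>0$ and all large $k$, this is at most $\exp(-ck^{1+1/d})$. ∎

## Appendix B: Proof of Proposition 8

**A Newton estimate.** Let $f$ be a univariate polynomial of degree at most $\ell$ with $f(t^*)=0$. Suppose that $f'$ is nonzero and monotone on $I=(t^*-\Delta,t^*+\Delta)$. For $|t-t^*|\le\Delta/2$, the value $|f'(t)|$ is then at least the supremum of $|f'|$ on one of the two outer quarters of $I$.

Rescale $I$ and use the equivalence of norms on polynomials of degree at most $\ell$. This gives a rational $\kappa\in(0,\frac12]$, depending only on $\ell$, such that
$$|f'(t)|\ge\kappa\Delta\sup_I|f''|\qquad\text{for }|t-t^*|\le\Delta/2 .$$
By Taylor's formula, the Newton step $t^+=t-f(t)/f'(t)$ satisfies
$$|t^+-t^*|\le\frac{|t-t^*|^2}{2\kappa\Delta}.$$
If the starting point is within $\kappa\Delta$ of $t^*$, all iterates stay within that distance. The error after $j$ steps is at most $2\kappa\Delta\,2^{-2^j}$.

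**The list.** We use induction on the degree of $g$ in $t$. If $g$ does not depend on $t$, take the empty list. Otherwise, let $\mathcal L'$ consist of the constants $0$ and $1$ and the lists for $\partial_tg$ and $\partial_t^2g$ at accuracy $\kappa2^{-\lambda-2}$ or better. Define the offsets
$$\mathcal H=\{\pm j2^{-i}:\ i,j\in\mathbb Z,\ \ 0\le j\le4/\kappa,\ \ 0\le i\le\lambda+3+\log_2(1/\kappa)\}.$$
The list for $g$ consists of $\mathcal L'$ together with the results of $\lceil\log_2\lambda\rceil$ formal Newton steps for $g(u,\cdot)$, started from $r(u)+h$ for each $r\in\mathcal L'$ and $h\in\mathcal H$. Expressions with an identically zero denominator are discarded.

**Correctness.** Fix $u$ and $t^*$, and put $f=g(u,\cdot)$. This polynomial is nonconstant. Call a point of $[0,1]$ *special* if it is an endpoint, a root of $f'$, or a root of $f''$ when $f''\not\equiv0$. Let $b$ be a special point nearest to $t^*$, and put $\Delta=|t^*-b|\le\frac12$. By induction, some $r\in\mathcal L'$ satisfies $|r(u)-b|\le\kappa2^{-\lambda-2}$.

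If $\Delta\le2^{-\lambda-1}$, this $r$ is already accurate enough. Otherwise the Newton estimate applies, because $I$ lies in $[0,1]$ and contains no special point. Choose $i$ with $\kappa\Delta/4<2^{-i}\le\kappa\Delta/2$, and put $j=\lfloor2^i\Delta\rfloor$. With the appropriate sign, $h=\pm j2^{-i}$ belongs to $\mathcal H$ and satisfies $|b+h-t^*|\le\kappa\Delta/2$. Hence $|r(u)+h-t^*|\le\kappa\Delta$. All Newton iterates are then defined at $u$, and the last has error at most $2^{-\lambda}$.

**Size.** A Newton step multiplies the degrees of the numerator and denominator by at most a constant. It does the same to the logarithms of their coefficient $\ell_1$-norms, up to an additive term linear in the length of $g$. After $O(\log\lambda)$ steps, both have grown by a factor $\lambda^{O(1)}$. Each level of the induction multiplies the number of functions by $O(\lambda)$, and there are at most $\ell$ levels. Since $n_0$ and $\ell$ are fixed, the construction takes polynomial time. ∎
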